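\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lim}{\mathfrak{L}}
\newcommand{\tolaw}{\stackrel{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Limit Laws of the Domination Number of the Random Class Cover Catch Digraph:
A Classification for Poisson Targets and Evenly Spread Non-Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The domination number of a class cover catch digraph is the least number of balls, centered at points of a target class and free of points of a second class, that cover the target class. This article finds all of its limit laws, in every dimension $d\ge2$, in the following setting. The non-target points are fixed and evenly spread over a growing cube, the target points are Poisson with an arbitrary intensity function, and the centered domination number is divided by the square root of the volume. In the plane the limits are exactly the centered normal laws. For each $d\ge3$ they are exactly the centered laws of $\varphi(Z)$, where $Z$ is standard normal and $\varphi$ is any Lipschitz function. They include uniform, bimodal and skewed laws. Each of them occurs under a uniform segregation model, with specially placed non-target points that the targets far outnumber. We also prove a central limit theorem for two independent samples of proportional sizes from continuous positive densities on a square. Its variance is positive, and does not depend on the density when the two densities agree.
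\end{abstract}

\section{Introduction}
Class cover catch digraphs (CCCDs) describe how one class of points sits among the points of another. Each point of the target class receives the largest ball about it that avoids the other class, and sends an arc to every target point in that ball. A minimum dominating set is a smallest set of prototypes for the target class. Its size, the domination number $\gamma$, is a natural statistic both for classification and for the study of spatial patterns.

On the line, Priebe, DeVinney and Marchette \cite{PDM} found the exact distribution of $\gamma$ for uniform data. DeVinney and Wierman \cite{DW} proved a strong law, and Xiang and Wierman \cite{XW} a central limit theorem. These results use the fact that the non-target points cut the line into pieces which can be covered separately. No such decomposition is available in $\R^d$ for $d\ge2$. Ceyhan, Priebe and Wierman \cite{CPW} regarded the distribution of $\gamma$ as analytically intractable there. They tested segregation and association with the relative density of a different digraph, which is a $U$-statistic. Ceyhan, Wierman and Xiang \cite{CWX} later proved laws of large numbers for $\gamma$ in two and more dimensions. We know of no published result on its limit law in these dimensions when both classes grow.

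In this article we ask which limit laws $\gamma$ can have. As in \cite{CPW}, we condition on the non-target points. We require them to be evenly spread over a cube of side $L$, and take the target points to be Poisson with any intensity function. For $d=2$, the limits of $(\gamma-\E\gamma)/L^{d/2}$ are exactly the centered normal laws. For $d\ge3$, they are exactly the centered Lipschitz images of the normal law. That restriction follows merely from the fact that a local change in the data changes $\gamma$ by a bounded amount. So from dimension three on, the geometry of the covering problem places no further restriction on the limit.

The main new step is the construction that attains every such law. It uses a uniform segregation model with specially placed non-target points and many more target points. The planar results combine a localization lemma for CCCDs with a recent variance bound of Su \cite{Su}, who used it to prove central limit theorems for planar tours and matchings.

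The sampling models are defined in Section \ref{sec:models}. Section \ref{sec:laws} states the classification and shows that no other laws can occur, and Section \ref{sec:seg} gives the construction. Section \ref{sec:iid} proves a central limit theorem for two independent planar samples of proportional sizes with continuous positive densities. Related methods and the remaining open cases are discussed in Section \ref{sec:disc}.

\section{Preliminaries}
\subsection{The Spherical Proximity Map}
Let $d\ge2$ and $W=[0,L]^d$. Let $\X$ and $\Y$ be disjoint finite subsets of $W$, the \emph{target} and \emph{non-target} points. Put $r(x)=\dist(x,\Y)$. The \emph{spherical proximity region} of $x$ is the open ball $N_S(x)=B(x,r(x))$, taken to be $\R^d$ if $\Y$ is empty. The CCCD has vertex set $\X$ and an arc from $x$ to $x'$ whenever $x'\in N_S(x)$.

\subsection{Domination Number}
The \emph{domination number} of the CCCD is
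$$\gamma=\min\Bigl\{|D| : D\subseteq\X,\ \X\subseteq\bigcup_{x\in D}N_S(x)\Bigr\}.$$
It is unchanged when both classes are translated or dilated together. For an undirected graph, the domination number is the least size of a vertex set that contains every vertex or one of its neighbors.

\subsection{Sampling Models}\label{sec:models}
Call $\Y$ \emph{$M$-regular} if $r(z)\le M$ for all $z\in W$ and no unit cube contains more than $M$ points of $\Y$. This is what ``evenly spread'' means. It makes $|\Y|$ of order $L^d$. We consider two cases:
\begin{itemize}
\item[(F)] $\Y$ is fixed and $M$-regular;
\item[(P)] $\Y$ is a Poisson process, independent of $\X$, whose intensity function lies between $1/M$ and $M$.
\end{itemize}
Unless stated otherwise, $\X$ is a Poisson process on $W$ with an arbitrary integrable intensity function. Complete spatial randomness is the case of constant intensity. In the \emph{segregation model} $H^S_\epsilon$, the intensity is a constant $\lambda$ on
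$$\Omega_\epsilon=\{z\in W: r(z)>\epsilon\}$$
and zero elsewhere. This is the spherical counterpart of the segregation alternative in \cite{CPW}.

Let $\Lim_d$ be the set of all weak limits of
$$\frac{\gamma-\E\gamma}{L^{d/2}}$$
along sequences of models of type (F) with $L\to\infty$. The set $\Y$ and the intensity of $\X$ may vary freely along the sequence, but $M$ must stay fixed.

Throughout, $Z$ is standard normal with distribution function $\Phi$, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $c,C$ denote positive constants that do not depend on $L$ and may change from line to line.

\section{The Limit Laws in Each Dimension}\label{sec:laws}
{\bf Theorem 1:} The set $\Lim_2$ consists of the laws $\N(0,v)$ with $v\ge0$. For every $d\ge3$, the set $\Lim_d$ consists of the laws of $\varphi(Z)$, where $\varphi:\R\to\R$ is Lipschitz and $\E\varphi(Z)=0$.

The planar statement follows from Theorem 2 and the example after it. The statement for $d\ge3$ follows from Theorems 3 and 4.

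We first localize the covering problem. Cut $W$ into equal closed cubes with side in $[1,2)$, called \emph{cells}. The data in different cells are independent.

{\bf Lemma 1:} Assume (F) or (P). There are variables $\gamma_A$, one for each union $A$ of cells, and variables $\zeta_q$ depending only on $\Y$, one for each cell $q$, with the following properties.
\begin{itemize}
\item[(a)] $\gamma_A$ depends only on the data in $A$. Also $\gamma_W=\gamma$, $\gamma_\emptyset=0$ and $0\le\gamma_q\le\zeta_q$.
\item[(b)] If $A$ and $A'$ have no cell in common, then $0\le\gamma_{A\cup A'}-\gamma_A-\gamma_{A'}\le\sum\zeta_q$, where the sum is over the cells of $A$ that touch $A'$.
\item[(c)] We have $\|\zeta_q\|_4\le C$, and $\zeta_q\le C$ under (F). For any $k$ distinct cells, $\|(k^{-1}\sum\zeta_q-C)_+\|_4\le\delta_k$, where $\delta_k\to0$.
\end{itemize}
Here $C$ and $(\delta_k)$ depend only on $d$ and $M$.

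See Appendix 1 for the proof. By (a) and (b), for every cell $q$ of $A$,
\begin{equation}\label{eq:one}
0\le\gamma_A-\gamma_{A\setminus q}\le2\zeta_q .
\end{equation}
Revealing the cells one at a time and applying Burkholder's inequality gives
\begin{equation}\label{eq:four}
\|\gamma_A-\E\gamma_A\|_4\le C\,\mathrm{vol}(A)^{1/2}.
\end{equation}
Thus every law in $\Lim_d$ is centered, and its variance is the limit of $\Var[\gamma]/L^d$.

\subsection{Asymptotic Normality in the Plane}
Let $d=2$. Suppose that $\Pa_0,\dots,\Pa_J$ are nested partitions of $W$, where each block of $\Pa_j$ is a square of $2^j\times2^j$ cells. Write $\E_B$ for integration over the data in $B$ alone. The next lemma is a qualitative form of Theorem 3.1 of Su \cite{Su}. A short proof, following the same plan, is in Appendix 2.

{\bf Lemma 2:} Let $K>0$ and $\epsilon_j\to0$. Suppose that a function $F$ of the data satisfies
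$$\bigl\|(2^{-j}|F-\E_BF|-K)_+\bigr\|_4\le\epsilon_j\qquad\text{for all } B\in\Pa_j,\ 0\le j\le J.$$
Then $\Var[F]\le\delta'_JL^2$, where $\delta'_J\to0$ depends only on $K$ and $(\epsilon_j)$.

{\bf Theorem 2:} Let $d=2$, and assume (F) or (P) with $M$ fixed. If $L\to\infty$ and $\Var[\gamma]/L^2\to v$, then $(\gamma-\E\gamma)/L\tolaw\N(0,v)$.

{\bf Proof:} Fix $\ell\ge1$ and cut $W$ into squares $Q$ of side $L/\lfloor L/\ell\rfloor$. Subdivide these dyadically down to cells, so that the squares $Q$ form $\Pa_J$. Put $F=\gamma-\sum_Q\gamma_Q$.

For a block $B\subseteq Q$, let $T_B$ be the sum of $\zeta_q$ over the cells of $B$ along its boundary. Apply Lemma 1(b) to the pairs $(B,W\setminus B)$ and $(B,Q\setminus B)$. The terms $\gamma_B$ cancel, so $F$ is within $T_B$ of a function of the data outside $B$. Hence $|F-\E_BF|\le T_B+\E_BT_B$. By Lemma 1(c), Lemma 2 applies, and
\begin{equation}\label{eq:blocks}
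\Var\Bigl[\gamma-\sum_Q\gamma_Q\Bigr]\le\delta(\ell)L^2,\qquad\text{where }\delta(\ell)\to0\text{ as }\ell\to\infty.
\end{equation}
For fixed $\ell$, the $\gamma_Q$ are independent and have bounded fourth central moments. By Lyapunov's theorem, every subsequential limit of $L^{-1}\sum_Q(\gamma_Q-\E\gamma_Q)$ is normal. By \eqref{eq:blocks}, its standard deviation is within $\sqrt{\delta(\ell)}$ of $\sqrt v$. Let $\ell\to\infty$ and use \eqref{eq:blocks} again. $\blacksquare$

Every centered normal law occurs. Take $L$ an integer, $\Y=\Z^2\cap W$, and the model $H^S_{0.7}$. Then $\Omega_{0.7}$ consists of a tiny spot at the center of each unit square, and $\gamma$ is the number of occupied spots, a binomial variable. A dilation adjusts $v>0$, and zero intensity gives $v=0$.

\subsection{A Restriction Valid in Every Dimension}
{\bf Theorem 3:} For every $d\ge2$, each $\nu\in\Lim_d$ is the law of $\varphi(Z)$ for some nondecreasing Lipschitz function $\varphi$.

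{\bf Proof:} We use Bobkov's tensorization argument \cite{Bob}; see also \cite{BG}. Let $F=(\gamma-\E\gamma)/L^{d/2}$, and let $n_0$ be the number of cells. By \eqref{eq:one}, changing the data in one cell changes $F$ by at most $K/\sqrt{n_0}$, for a constant $K$. Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I''=-1/I$ on $(0,1)$.

Fix $\delta>0$. Let $h$ be a random variable with values in $[\delta,1-\delta]$, with mean $a$ and variance $V$. As the oscillation of $h$ tends to zero, Taylor's formula gives, uniformly in $h$,
$$\E\sqrt{I(h)^2+2V}=\E I(h)+\frac{V}{I(a)}+o(V)=I(a)+\frac{V}{2I(a)}+o(V).$$
So $I(\E h)\le\E\sqrt{I(h)^2+2\Var[h]}$ whenever the oscillation is small enough.

Let $g:\R\to[\delta,1-\delta]$ have two bounded derivatives, and put $f=g(F)$. Write $\Var_q$ for the variance over the data in $q$ alone. For large $L$,
\begin{equation}\label{eq:bob}
I(\E f)\le\E\sqrt{I(f)^2+2\textstyle\sum_q\Var_q[f]}.
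\end{equation}
This follows by induction on the number of cells, since averaging over a cell preserves both the bounds on $f$ and its small oscillation in each cell. For the induction step, apply \eqref{eq:bob} to $\E_pf$, where $p$ is the last cell. Then use
$$I(\E_pf)\le\E_p\sqrt{I(f)^2+2\Var_p[f]},\qquad \sqrt{\Var_q[\E_pf]}\le\E_p\sqrt{\Var_q[f]},$$
and the convexity of the Euclidean norm.

We have $2\sum_q\Var_q[f]\le K^2(|g'(F)|+o(1))^2$. Letting $L\to\infty$ in \eqref{eq:bob} gives
$$I\Bigl(\int g\,d\nu\Bigr)\le\int\bigl(I(g)+K|g'|\bigr)\,d\nu .$$
By continuity this also holds for $\delta=0$. Let $G$ be the distribution function of $\nu$, and let $t$ be a point where $G$ is differentiable. Choose $g$ to fall from $1$ to $0$ on $[t,t+s]$, with $|g'|\le2/s$. As $s\downarrow0$ we obtain $I(G(t))\le2KG'(t)$. So the nondecreasing function $\Phi^{-1}\circ G$ has derivative at least $1/(2K)$ almost everywhere on $\{0<G<1\}$. It follows that $\varphi(z)=\inf\{t:G(t)\ge\Phi(z)\}$ is $2K$-Lipschitz, and $\varphi(Z)$ has law $\nu$. $\blacksquare$

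\section{Limit Laws Under Segregation for $d\ge3$}\label{sec:seg}
{\bf Theorem 4:} Let $d\ge3$, and let $\varphi$ be Lipschitz with $\E\varphi(Z)=0$. There are constants $M$ and $\epsilon>0$, a sequence $L\to\infty$, $M$-regular sets $\Y_L$ and intensities $\lambda_L$ such that, under $H^S_\epsilon$,
$$\frac{\gamma-\E\gamma}{L^{d/2}}\tolaw\varphi(Z),\qquad\frac{\Var[\gamma]}{L^d}\to\Var[\varphi(Z)].$$
The same holds if $\X$ consists of exactly $\lceil\lambda_L\mathrm{vol}(\Omega_\epsilon)\rceil$ independent uniform points of $\Omega_\epsilon$.

The idea is to make a minimum cover add up many random bits and then apply $\varphi$ to the total. There are two obstacles. First, a cover can evade any local constraint by using a few extra balls, so no local fault may change the answer by much. We therefore count in unary, by sorting. Second, a circuit with $N$ inputs must fit in volume $O(N)$. We therefore transmit only the fluctuation of each partial count. In a cube of side $\ell$ this takes little more than $\ell^{d/2}$ wires, while the surface has room for $\ell^{d-1}$.

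\subsection{A Counting Circuit}
Let $\Lambda=\{1,\dots,2^J\}^d$ and $N=2^{Jd}$. Let $\omega_x$, $x\in\Lambda$, be independent fair bits. A \emph{block of level $j$} is a dyadic subcube of $\Lambda$ of side $2^j$. A \emph{comparator} maps two bits to their maximum and minimum. Batcher's network \cite{Bat} sorts $w$ bits with $O(w\log^2w)$ comparators. Put
$$\theta=\frac d2+\frac1{10},\qquad w_0=1,\qquad w_j=\min\bigl(2^dw_{j-1},\ 2\lceil50\cdot2^{\theta j}\rceil\bigr).$$

A block of level $0$ outputs its bit. A block of level $j\ge1$ sorts the $2^dw_{j-1}$ outputs of its children, discards equally many at each end, and outputs the middle $w_j$. The final output is $b_1\ge\dots\ge b_{w_J}$, and we put $t(\omega)=\sum_ib_i$. Inputs and comparators are both called \emph{gates}.

{\bf Lemma 3:} There is $\sigma\in[1/2,1]$ such that $(2t(\omega)-w_J)/\sqrt N\tolaw\N(0,\sigma^2)$ as $J\to\infty$. The fourth moments of these variables are at most $3$.

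{\bf Proof:} Let $U_j$ be $2^{-jd/2}$ times the number of ones minus the number of zeros output by a block of level $j$. Let $T_j$ be $2^{-d/2}$ times the sum of the $2^d$ independent copies of $U_{j-1}$ belonging to its children. Then $U_j$ is either $T_j$, or $T_j$ clipped to $[-a,a]$ with $a\ge100\cdot2^{j/10}$. By induction, $T_j$ and $U_j$ are symmetric, with second moments at most $1$ and fourth moments at most $3$. Since $(|T_j|-a)_+\le T_j^2/a$,
$$\|U_j-T_j\|_2\le e_j:=\frac{\sqrt3}{100}\,2^{-j/10},\qquad\sum_{j\ge1}e_j<\frac12 .$$
Hence $\|U_j\|_2$ decreases to some $\sigma\ge1/2$. The clipping errors at a given level are independent and centered. So, for fixed $i$, the variable $U_J$ is within $\sum_{j>i}e_j$ in $L^2$ of a normalized sum of $2^{(J-i)d}$ independent copies of $U_i$. Apply the central limit theorem, and then let $i\to\infty$. $\blacksquare$

\subsection{From the Circuit to a Domination Problem}
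{\bf Lemma 4:} Let $\chi:\{0,\dots,w_J\}\to\Z$ satisfy $|\chi(i)-\chi(i-1)|\le1$. There is a graph $G$ of maximum degree at most $3$, with pairwise non-adjacent marked vertices $v_x$, $x\in\Lambda$, that has the following properties.
\begin{itemize}
\item[(a)] If $v_x$ is deleted whenever $\omega_x=0$, the domination number is $\chi(t(\omega))$ plus a constant independent of $\omega$. This remains true if a multiple of three vertices is first inserted into each edge.
\item[(b)] The vertices can be assigned to gates, at most $C$ to each, so that adjacent vertices belong to the same gate or to gates joined by a wire.
\end{itemize}

{\bf Proof:} Introduce a Boolean variable $a_x$ for each input, and one for each output of each comparator. Write down the following clauses.
\begin{itemize}
\item For each comparator, and each of the $12$ incorrect settings of its four variables, take two copies of the clause that excludes this setting.
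\item For each final output, take the clause ``$b_i=0$'' if $\chi(i)-\chi(i-1)=1$, and the clause ``$b_i=1$'' if this difference is $-1$.
\item For each input, take one clause ``$a_x=1$'' and two clauses ``$a_x=0$''. Call the latter two $p_x$ and $q_x$.
\end{itemize}
Each variable occurs in at most $48$ clauses. The true outputs violate $\chi(t(\omega))$ plus a constant number of the output clauses.

Represent each variable by a complete bipartite graph $K_{48,48}$, with one side for each of its two literals. For every edge of this graph, add a \emph{hub} adjacent to both ends. Represent each clause by a vertex joined to one copy of each of its literals, using no copy twice. Finally, join $v_x$ to $p_x$ and $q_x$. We claim that, after the deletions, the domination number equals $48$ times the number of variables plus the minimum, over all assignments, of
\begin{equation}\label{eq:cost}
\sum_x\bigl(1+|a_x-\omega_x|\bigr)+2\,\#\{\text{incorrect comparators}\}+\#\{\text{violated output clauses}\}.
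\end{equation}

Given an assignment, choose all copies of the true literals, and all violated clauses other than the $p_x$ and $q_x$. If $v_x$ is present, choose it. If it is absent and $a_x=1$, choose $p_x$ and $q_x$. The triple $p_x,q_x,v_x$ thus costs $\omega_x$ when $a_x=0$, and $2-\omega_x$ when $a_x=1$. Together with the clause ``$a_x=1$'' this gives $1+|a_x-\omega_x|$. So we have a dominating set of the claimed size.

Conversely, let $D$ be a dominating set. We may replace each hub in $D$ by one of its neighbors. Since all hubs are dominated, $D$ then contains a whole side of each $K_{48,48}$. Choose such a side for each variable, declare its literal true, and call the other members of $D$ \emph{extra}. For each violated clause other than the $p_x$ and $q_x$, the clause or one of its literal copies is extra. Now consider $p_x,q_x,v_x$ and the two literal copies attached to them. They include at least $\omega_x$ extra vertices if $a_x=0$, and at least $2-\omega_x$ if $a_x=1$. All these vertex sets are disjoint, which proves the claim.

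Next compare an assignment with the true computation, one comparator at a time. The Hamming distance between the two current lists of bits starts at $\sum_x|a_x-\omega_x|$. A correct comparator does not increase it, and neither does discarding bits. An incorrect comparator increases it by at most $2$. So any saving in the last term of \eqref{eq:cost} is paid for in the first two, and the true computation is a minimizer.

It remains to reduce the degrees. We use \emph{vertex stretching}, as in \cite{AKL}: replace an unmarked vertex $u$ by a path $u_1u_2u_3u_4$, and divide the neighbors of $u$ in any way between $u_1$ and $u_4$. This raises the domination number by exactly one, whichever marked vertices are deleted. Indeed, if $u$ is in a dominating set, replace it by $u_1$ and $u_4$. If it is not, one end of the path is already dominated, and one middle vertex dominates the rest. Conversely, if a dominating set of the new graph has two or more vertices on the path, replace them by $u$. Otherwise it has exactly one, which is $u_2$ or $u_3$. The far end is then dominated by a neighbor of $u$, so this vertex can be dropped.

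Boundedly many stretchings per vertex bring all degrees down to at most $3$. Inserting three vertices into an edge is itself a stretching at an unmarked end. This proves (a). For (b), assign the vertices of a variable to the gate that produces it, and each clause to the gate that it constrains. Assign $v_x$ to input $x$, and keep each stretched vertex with its gate. $\blacksquare$

\subsection{Fitting the Circuit into the Cube}
{\bf Lemma 5:} Let $d\ge3$. The gates can be placed at points of $\Lambda$, and the wires between them drawn as lattice paths in $\Lambda$, so that each point carries at most $C$ gates and paths.

{\bf Proof:} Place input $x$ at $x$. For $j\ge1$ put $i(j)=\lfloor j/10\rfloor$. In a block of level $j$, consider the points all of whose coordinates are odd multiples of $2^{i(j)}$. They form a grid with at least $2^{0.9j-1}$ points per side. Place the comparators of one block of level $j$ independently and uniformly on this grid. Copy the placement by translation to the other blocks of that level, and treat different levels independently. Draw each wire by correcting the coordinates in the order $1,\dots,d$.

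Say that a wire has level $j$ if it ends at a comparator of level $j$. It stays in that comparator's block, and each block has $O(j^22^{\theta j})$ such wires. Level $1$ contributes boundedly many paths at each point, so let $j\ge2$. A wire of level $j$ then starts at a comparator of level $j$ or $j-1$.

At any point of the $k$th leg of a path, the first $k-1$ coordinates are those of its end and the last $d-k$ are those of its start. This has two consequences. First, some coordinate of the point is an odd multiple of $2^{i(j)}$ or of $2^{i(j-1)}$. So any given point is met by wires of at most $11d$ levels $j\ge2$. Second, a given wire of level $j$ meets a given point with probability at most $C2^{-0.9(d-1)j}$.

Split the wires of level $j$ in one block into boundedly many classes. Within a class, no two wires may share a gate, and all wires coming from level $j-1$ must come from the same child. The paths in a class are then independent. Since
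$$\theta-0.9(d-1)=1-0.4d\le-0.2,$$
the expected number of them through a given point is at most $C2^{-j/10}$. The probability of $s$ or more is therefore at most $(C2^{-j/10})^s/s!$. Sum this over the classes, over the $2^{jd}$ points of one block, and over $j\ge2$. For a large constant $s$ the sum is less than $1$. All blocks of one level are translates of each other, so some placement has at most $C$ paths at every point. Every gate is an end of a path, so the number of gates at each point is bounded too. $\blacksquare$

\subsection{Placing the Non-Target Points}
By Lemmas 4(b) and 5, the graph $G$ can be drawn in $\Lambda$ with at most $C$ vertices and paths at each point. The next lemma turns this drawing into a CCCD.

{\bf Lemma 6:} Let $d\ge3$ and $\epsilon=6/5$. There are constants $C_1,M,h_0$ depending only on $d$, and a graph $G'$ with $O(N)$ vertices, obtained by inserting a multiple of three vertices into each edge of $G$, such that the following holds with $L=C_12^J$. For any numbers $h_v\in(0,h_0]$, $v\in G'$, there is an $M$-regular $\Y$ for which $\Omega_\epsilon$ is a disjoint union of \emph{spots} $S_v$, $v\in G'$, and:
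\begin{itemize}
\item[(a)] the volume of $S_v$ depends only on $h_v$, and lies between $ch_v^d$ and $Ch_v^d$;
\item[(b)] for $z\in S_v$ and $z'\in S_w$, we have $z'\in N_S(z)$ if and only if $v$ and $w$ are equal or adjacent in $G'$.
\end{itemize}

See Appendix 3 for the proof.

{\bf Proof of Theorem 4:} Suppose first that $\varphi$ is $1$-Lipschitz. Apply Lemma 4 with
$$\chi(t)=\Bigl\lfloor\frac{\sigma\sqrt N}{2}\,\varphi\Bigl(\frac{2t-w_J}{\sigma\sqrt N}\Bigr)\Bigr\rfloor .$$
In Lemma 6, take $h_v=h_0$ at unmarked vertices and $h_v=h$ at marked vertices. Choose $\lambda_L$ so that a marked spot has mean count $\log2$. The indicators $\omega_x$ that the marked spots are occupied are then independent fair bits. As $h\downarrow0$ we have $\lambda_L\to\infty$. Take $h$ so small that the expected number of empty unmarked spots is at most $N^{-2}$, and the marked spots make up a fraction $\pi\le N^{-2}$ of $\Omega_\epsilon$.

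By Lemma 6(b), $\gamma$ is the domination number of the subgraph of $G'$ induced by the occupied spots. By Lemma 4(a), it equals $\chi(t(\omega))$ plus a constant, outside an event of probability $O(N^{-2})$. Both quantities are $O(N)$, so their difference is $O(1)$ in $L^2$. Lemma 3 now gives
$$\frac{\gamma-\E\gamma}{L^{d/2}}\tolaw c_1\varphi(Z),\qquad c_1=\frac{\sigma}{2C_1^{d/2}},$$
with convergence of the variance.

For a fixed sample size, the number of points in the marked spots is binomial. Its total variation distance from the Poisson count above is at most $2\pi$. The bound on empty unmarked spots also remains valid. So the same argument applies.

Finally, if $\varphi$ is $a$-Lipschitz, apply the construction to $\varphi/a$ and dilate space by the factor $(c_1/a)^{2/d}$. This changes $L$, $M$, $\epsilon$ and $\lambda_L$, but not the digraph. $\blacksquare$

{\bf Corollary 1:} Let $d\ge3$ and $R=(\gamma-\E\gamma)/\sqrt{\Var[\gamma]}$. The limit laws of $R$ in the models of Theorem 4 are weakly dense among all laws with mean $0$ and variance $1$. For $z>0$, the supremum of $\liminf P(R>z)$ over these models is $1/(1+z^2)$.

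{\bf Proof:} Any law with finite variance is the law of some function of $Z$, and Lipschitz functions are dense in $L^2(\Phi)$. This gives the first claim. The upper bound in the second is Cantelli's inequality. For the lower bound, approximate the standardized two-point law that has mass $1/(1+z_1^2)$ at $z_1>z$, and let $z_1\downarrow z$. $\blacksquare$

For example, the normal critical value $1.645$ can be exceeded with limiting probability close to $0.27$ instead of $0.05$, even when the exact mean and variance are used.

\section{Two Random Samples in the Plane}\label{sec:iid}
In the plane we can also treat the classical model, in which both classes are random and the sample sizes are fixed.

{\bf Theorem 5:} Let $f_X$ and $f_Y$ be continuous, strictly positive densities on $[0,1]^2$. Let $\gamma_{n,m}$ be the domination number for independent i.i.d.\ samples of $n$ target points from $f_X$ and $m$ non-target points from $f_Y$. If $m\to\infty$ and $n/m\to\lambda\in(0,\infty)$, then there is $\tau^2\in(0,\infty)$ such that
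$$\frac{\Var[\gamma_{n,m}]}{m}\to\tau^2,\qquad\frac{\gamma_{n,m}-\E\gamma_{n,m}}{\sqrt m}\tolaw\N(0,\tau^2).$$
If $f_X=f_Y$, then $\tau^2$ depends only on $\lambda$.

{\bf Proof:} See Appendix 4. $\blacksquare$

This is the planar counterpart of the central limit theorem in \cite{XW}. For these densities it gives the fluctuations that accompany the law of large numbers in \cite{CWX}.

\section{Discussion and Conclusions}\label{sec:disc}
For Poisson targets and evenly spread non-targets, the difficulty noted in \cite{CPW} has two different resolutions. In the plane, normal approximation is valid whenever the variance is of the order of the area. This holds under randomness, segregation and association alike, and however much the targets outnumber the non-targets. In three or more dimensions, the mean and variance give no general bound on a limiting tail probability beyond Cantelli's inequality.

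The comparison of $\ell^{d/2}$ with $\ell^{d-1}$ that separates the two cases is familiar from the work of Imry and Ma \cite{IM} on random fields. Su's bound builds on the planar arguments of Aizenman and Wehr \cite{AW} and Chatterjee \cite{Cha} in that subject. Section \ref{sec:seg} uses the comparison in the other direction, as room for communication.

Several ingredients of the construction are classical. A tree of channels that widen toward the root is Leiserson's fat-tree \cite{Lei}. Drawing graphs in small volume goes back to Kolmogorov and Barzdin, and random placement is used for this purpose by Gromov and Guth \cite{GG}. Reductions to geometric domination by subdividing edges appear in \cite{CCJ}. The cone argument in Appendix 1 is the usual kissing-number bound for CCCDs. What is new is their use, with a truncated unary counter, to prescribe a limit law.

Some questions remain open. The sets $\Y_L$ in Theorem 4 are designed for the purpose, and the intensities $\lambda_L$ are unbounded. We do not determine whether $\gamma$ is asymptotically normal for $d\ge3$ under complete spatial randomness, or for two i.i.d.\ samples. Theorem 4 shows that a proof of normality in those cases must use more than the locality expressed in Lemma 1. In the plane, the centering is the exact mean and $\tau^2$ is not given in closed form, so a test based on Theorem 5 must estimate both.

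\section*{Appendix 1: Proof of Lemma 1}
Call an open ball \emph{empty} if its center lies in $W$ and it contains no point of $\Y$. Since $W$ is convex, shrinking an empty ball toward a point of $W$ in its closure gives another empty ball. Let $\rho_q$ be the supremum of the radii of the empty balls whose closures meet $q$, and let $\X_q$ be the set of target points in these balls. Partition $\R^d\setminus\{0\}$ into $\kappa$ cones, in each of which all angles are less than $60^\circ$. Put
$$\zeta_q=1+\kappa\,\#\{y\in\Y:\dist(y,q)\le4\rho_q\}.$$

The set $\X_q$ is covered by at most $\zeta_q$ proximity regions of target points. This is clear if $\Y$ is empty. Otherwise let $x\in\X_q$, so that $\dist(x,q)\le2\rho_q$. If $r(x)>2\rho_q$, then $N_S(x)$ would meet $q$, contradicting the definition of $\rho_q$. So a nearest point $y\in\Y$ to $x$ lies within $4\rho_q$ of $q$. Group the points $x\in\X_q$ according to $y$ and to the cone containing $x-y$. If $x$ is farthest from $y$ in its group, then $|x'-x|<|x-y|$ for every $x'$ in the group. So $N_S(x)$ covers the group.

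For a union $A$ of cells, let $A^c$ be the union of the other closed cells. Call a target point \emph{deep in $A$} if no empty ball containing it has a closure that meets $A^c$. Let $\gamma_A$ be the least number of regions $N_S(x')$, $x'\in\X$, that cover the points deep in $A$.

(a) Suppose that a ball centered in $W$ contains $x\notin A^c$, avoids $\Y\cap A$, and has a closure that meets $A^c$. Shrink it toward $x$ until it only touches $A^c$. It is then empty. So deepness is unchanged if $\Y$ is replaced by $\Y\cap A$. A proximity region containing a deep point, computed from either set, has a closure that misses $A^c$. Its center and the nearest non-target point therefore lie in $A$, and the two computations agree. Thus $\gamma_A$ depends only on the data in $A$. The other claims are immediate, because the points deep in $q$ belong to $\X_q$.

(b) Points deep in $A$ or in $A'$ are deep in $A\cup A'$, and no proximity region contains points of both kinds. This gives the lower bound. Now let $x$ be deep in $A\cup A'$ but in neither part. Some empty ball containing $x$ has a closure that meets both $A$ and $A'$ and misses $(A\cup A')^c$. The intersection of this closure with $W$ is connected, so it meets $A\cap A'$. Hence $x\in\X_q$ for a cell $q$ of $A$ that touches $A'$. This gives the upper bound.

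(c) Under (F) we have $\rho_q\le M$, so $\zeta_q\le C$. Assume (P). If $\rho_q>t$, shrinking gives an empty ball of radius $t$ centered within distance $t$ of $q$. For $1\le t\le\sqrt d\,L$, every such ball contains one of boundedly many fixed cubes of side $ct$ in $W$. Thus $P(\rho_q>t)\le Ce^{-ct^d}$. If $\rho_q>\sqrt d\,L$, then $\Y$ is empty and $\zeta_q=1$. It follows that all moments of $\zeta_q$ are bounded.

By shrinking again, $\zeta_q\I(\rho_q\le t)$ depends only on the points of $\Y$ within $4t$ of $q$. For fixed $t$ these variables have a finite range of dependence. So the average of $k$ of them, minus its mean, tends to zero in $L^4$ as $k\to\infty$, uniformly in the choice of cells. The remainders $\zeta_q\I(\rho_q>t)$ are uniformly small in $L^4$ for large $t$. This proves (c). $\blacksquare$

\section*{Appendix 2: Proof of Lemma 2}
Let $n_0\le L^2$ be the number of cells. Write $F=\sum_AF_A$ for the orthogonal Hoeffding decomposition, indexed by sets $A$ of cells. Then $F-\E_BF$ is the sum of the $F_A$ for which $A$ shares a cell with $B$. If $n_j(A)$ is the number of blocks of $\Pa_j$ that share a cell with $A$, then
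$$a_j:=\sum_{B\in\Pa_j}\|F-\E_BF\|_2^2=\sum_An_j(A)\|F_A\|_2^2 .$$
Hence $Cn_0\ge a_0\ge\dots\ge a_J\ge\Var[F]$. Fix $k$. For large $J$ there is $j\in[J/2,J-k]$ with $a_j-a_{j+k}\le Cn_0k/J$.

Put $\ell=2^{j+k}$. For $Q\in\Pa_{j+k}$ and the $4^k$ blocks $B\in\Pa_j$ inside it, let
$$\xi_B=\ell^{-1}\E_{Q\setminus B}(F-\E_BF),\qquad\Delta_Q=\ell^{-1}(F-\E_QF)-\sum_{B\subseteq Q}\xi_B .$$
Only sets $A$ with cells in at least two of these blocks contribute to $\Delta_Q$. So the average over $Q$ of $\|\Delta_Q\|_2^2$ is at most $(a_j-a_{j+k})/n_0\le Ck/J$.

Given the data outside $Q$, the $\xi_B$ are independent and centered. Also $\|\xi_B\|_4\le C2^{-k}$. The conditional variance $V_Q$ of their sum therefore satisfies $\|V_Q\|_2\le C$.

Choose an even function $\psi\ge0$ with three bounded derivatives that is nondecreasing on $[0,\infty)$, is positive on $(K,\infty)$, and satisfies $\psi(x)\le(|x|-K)_+$. Apply Lindeberg's replacement argument conditionally, with $Z$ independent of the data. It gives
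$$\E\psi(\sqrt{V_Q}\,Z)\le\E\psi\Bigl(\sum_B\xi_B\Bigr)+C\sum_B\E|\xi_B|^3\le\epsilon_{j+k}+C\|\Delta_Q\|_2+C2^{-k}.$$
For every $t>0$,
$$P(V_Q>t)\le\frac{\E\psi(\sqrt{V_Q}\,Z)}{\E\psi(\sqrt t\,Z)},\qquad\E V_Q\le t+C\,P(V_Q>t)^{1/2}.$$
Let $J\to\infty$, then $k\to\infty$, then $t\to0$. The average $\bar V$ of $\E V_Q$ over $Q$ tends to zero, at a rate that depends only on $K$ and $(\epsilon_j)$. Finally,
$$\Var[F]/n_0\le a_{j+k}/n_0\le2\bar V+Ck/J.\qquad\blacksquare$$

\section*{Appendix 3: Proof of Lemma 6}
\subsection*{The Drawing}
Replace each point of $\Lambda$ by a cube. Whenever a path steps between neighboring points, give it its own port, taken from a fixed finite list of points inside the common face. In each cube we must now join boundedly many ports and vertices, in one of finitely many patterns. Because $d\ge3$, each pattern can be drawn with non-crossing axis-parallel polygonal lines, in such a way that the edges at each vertex leave it in one coordinate plane. With a large enough fixed side for the cubes, the whole drawing runs along edges of $\Z^d$.

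Magnify the drawing by $100$. On each edge of $G$, choose one magnified unit step. Replace its middle stretch of length $20$ by three sides of a rectangle of depth $10$, $11$ or $12$. Choose the depth so that the length of the edge becomes $1$ modulo $3$.

Call the lattice points on the drawing \emph{sites}, and let $G'$ join the sites at distance $1$. Then $G'$ is a subdivision of the required kind. It lies in a cube $W$ of side $C_12^J$, at distance more than $5$ from the boundary. All segments within distance $4$ of a site have a common endpoint, and so lie in one coordinate plane. Hence each site $v$ has a coordinate unit vector $e_v$ such that
\begin{equation}\label{eq:flat}
\langle w-v,e_v\rangle=0\quad\text{for every site $w$ with }|w-v|\le4 .
\end{equation}

\subsection*{The Non-Target Points}
Let $\Theta_v$ consist of the unit vectors $\pm\sqrt{0.99}\,e_v\pm0.1\,e$, where $e$ runs over the other coordinate unit vectors. The origin is interior to the convex hull of $\Theta_v$. So there is $a>0$ with $\max_{u\in\Theta_v}\langle y,u\rangle\ge a|y|$ for all $y$. Fix a small $\eta>0$, depending only on $d$, and put $h_0=\eta^2$. Let $\Y$ consist of
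\begin{itemize}
\item the \emph{cage} $v+(\epsilon+h_v)\Theta_v$ of each site $v$, and
\item all points of $\eta\Z^d\cap W$ that are farther than $\epsilon+\eta$ from every site.
\end{itemize}
By \eqref{eq:flat}, a point in the cage of $v$ has squared distance at least $\epsilon^2+1/2$ from every other site.

Let $z\in\Omega_\epsilon$ and put $\epsilon'=\epsilon-\sqrt d\,\eta$. Any $z'\in W$ with $|z'-z|\le\epsilon'$ is within $\sqrt d\,\eta$ of a point of $\eta\Z^d\cap W$, and that point is not in $\Y$. So $z'$ is within $\epsilon+C\eta$ of a site.

Apply this first to $z'=z$, obtaining a site $v$. Choose $e=\pm e_v$ with $\langle z-v,e\rangle\ge0$, and apply it to $z'=z+\epsilon'e$, obtaining a site $w$. Then $|w-v|\le3\epsilon+C\eta<4$. By \eqref{eq:flat} we have $\langle z-w,e\rangle\ge0$, so
$$|z-w|^2+\epsilon'^2\le|z'-w|^2\le(\epsilon+C\eta)^2 .$$
Thus $y=z-w$ satisfies $|y|\le C\sqrt\eta$. For a suitable $u\in\Theta_w$ and small $\eta$,
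$$\epsilon^2<|y-(\epsilon+h_w)u|^2\le(\epsilon+h_w)^2-a|y| .$$
Hence $|y|\le3h_w/a$.

Conversely, a point this close to $w$ is farther than $\epsilon$ from all points of $\Y$ outside the cage of $w$. So $\Omega_\epsilon$ is the disjoint union of the sets
$$S_w=\{z:|z-w|\le3h_w/a,\ \dist(z,\,w+(\epsilon+h_w)\Theta_w)>\epsilon\}.$$
The set $S_w$ contains $B(w,h_w)$ and is determined up to congruence by $h_w$. This proves (a).

On $\Omega_\epsilon$ we have $r(z)=6/5+O(\eta^2)$. Adjacent sites are at distance $1$, and other pairs are at distance at least $\sqrt2$. This proves (b). Finally, $r\le2$ throughout $W$, and each unit cube contains boundedly many points of $\Y$. So $\Y$ is $M$-regular. $\blacksquare$

\section*{Appendix 4: Proof of Theorem 5}
Dilate the unit square to $W$, with $L=\sqrt m$. Extend both samples to infinite sequences. Let $n'$ and $m'$ be Poisson with means $n$ and $m$, independent of each other and of the points. Put $\gamma=\gamma_{n',m'}$. This is a model of type (P).

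\subsection*{The Joint Limit for Poisson Samples}
Let $Q$ be a block that does not touch the boundary of $W$. By the proof of Lemma 1(a), $\gamma_Q$ does not depend on $W$, and is invariant when $Q$ and its data are translated or dilated together. For such a block of side $\ell$, with constant intensities $a$ and $b$ for the two classes, let $\Sigma_\ell(a,b)$ be $\ell^{-2}$ times the covariance matrix of $(\gamma_Q,|\X\cap Q|,|\Y\cap Q|)$.

Use the blocks from the proof of Theorem 2. For fixed $\ell$, their sides tend to $\ell$, and the intensities become uniformly close to constants on each block. The rescaled data in a block are thus close in total variation to homogeneous data. Fourth moments are bounded by \eqref{eq:four}, and the boundary blocks are a vanishing fraction of the total. So the centered vector $L^{-1}(\sum_Q\gamma_Q,n',m')$ is asymptotically normal, and its covariance matrix tends to
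$$\int_{[0,1]^2}\Sigma_\ell\bigl(\lambda f_X(u),f_Y(u)\bigr)\,du .$$
By \eqref{eq:blocks}, these matrices form a Cauchy family as $\ell\to\infty$. Call their limit $\Sigma$. Then
\begin{equation}\label{eq:joint}
L^{-1}(\gamma-\E\gamma,\ n'-n,\ m'-m)\tolaw(Z_0,Z_1,Z_2)\sim\N(0,\Sigma),
\end{equation}
with convergence of the covariances. Let $\tau^2$ be the conditional variance of $Z_0$ given $(Z_1,Z_2)$.

The same argument for constant intensities shows that $\Sigma_\ell(a,b)$ has a limit $\Sigma(a,b)$. Dilation gives $\Sigma_\ell(sa,sb)=s\,\Sigma_{\ell\sqrt s}(a,b)$, so $\Sigma(sa,sb)=s\,\Sigma(a,b)$. If $f_X=f_Y$, dominated convergence now gives $\Sigma=\Sigma(\lambda,1)$. In that case $\tau^2$ depends only on $\lambda$.

\subsection*{Positivity of the Variance}
Give a cell $q$ the coordinates $[0,20]^2$, and define events $A_1,A_2$ as follows. In both, $\Y\cap q$ consists of exactly one point within $0.1$ of the center of each of the $400$ unit squares, and $\X\cap q$ has exactly two points. In $A_1$, both are within $0.1$ of $(10,10)$. In $A_2$, one is within $0.1$ of $(8,10)$ and the other is within $0.1$ of $(12,10)$. Both events have probability at least $c$.

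On these events, any empty ball containing one of the two target points has radius less than $1$. So there are no arcs between these two points and the rest of $\X$. Their own radii exceed $1/2$, so they add exactly $i$ to the domination number on $A_i$. The remaining data have the same conditional law under both events. Hence $\E[\gamma\mid A_2]-\E[\gamma\mid A_1]=1$.

The variables $\beta_q=\I(A_2)/P(A_2)-\I(A_1)/P(A_1)$ are bounded, centered and independent. They are orthogonal to $n'$ and $m'$, and $\E[\gamma\beta_q]=1$. Bessel's inequality gives $\Var[\gamma-sn'-tm']\ge cL^2$ for all real $s,t$. Hence $\tau^2>0$.

\subsection*{Fixed Sample Sizes}
We condition on a window of counts, as in \cite{Su}. Inequality \eqref{eq:one} holds sample by sample. The moment bound for $\zeta_q$ in Appendix 1 holds, with the same proof, for between $m/2$ and $2m$ i.i.d.\ non-target points, with or without one further fixed point. In this range, adding one point to either sample therefore changes the domination number by at most $C$ in $L^4$.

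Consequently, conditional on the event $\{|n'-n|\le\delta L,\ |m'-m|\le\delta L\}$, the mean of $|\gamma-\gamma_{n,m}|$ is at most $C\delta L$. This event is independent of $\gamma_{n,m}$. Let $m\to\infty$ in \eqref{eq:joint} under this conditioning, and then let $\delta\to0$. We obtain
$$(\gamma_{n,m}-\E\gamma)/L\tolaw\N(0,\tau^2).$$
Revealing the points one at a time, Burkholder's inequality gives $\|\gamma_{n,m}-\E\gamma_{n,m}\|_4\le CL$. By tightness, $\E\gamma_{n,m}-\E\gamma=O(L)$. So the variables in the last display are bounded in $L^4$. Their means therefore tend to $0$ and their variances to $\tau^2$. $\blacksquare$

\end{document}
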